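# Finite-state inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal tests an expert who claims to know the probabilities that govern a sequence of binary outcomes. Hu and Shmaya (2013) constructed a computable test that passes true experts and cannot be manipulated by any computable strategy. Their test simulates the expert and uses unbounded memory. We show that a principal who randomizes in secret needs only a fixed finite memory, provided that the true expert rounds his predictions by a prescribed random rule. There is a probabilistic finite automaton that passes such an expert with high probability under every data-generating process, and rejects each computable strategy with high probability on some finite sequence of outcomes. The rounding rule can be dropped if the principal also keeps two tallies. A sign test, applied to points awarded by a probabilistic finite automaton, passes truthful experts with high probability and rejects all computable strategies with probability one on a comeager set of sequences. The first result also yields a finite zero-sum stochastic game with imperfect observation in which one player has no computable strategy that is even approximately optimal.

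**Keywords.** Expert testing, finite automata, computability, zero-sum games.

**JEL classification.** C44, C73, D83.

## 1. Introduction

Many decisions rest on probabilistic forecasts that the decision maker cannot produce herself. She hires an expert, and would like to learn from the data whether he knows anything. A test for this purpose should pass a true expert, who knows the data-generating process, whatever that process is. The main lesson of the literature is that such tests tend to be *manipulable*: a false expert can randomize his forecasts so as to pass with high probability on every sequence of outcomes. Foster and Vohra (1998) proved this for calibration. Sandroni (2003), Olszewski and Sandroni (2008), and Shmaya (2008) extended it to broad classes of tests, including those that reject in finite time on the basis of the forecasts actually made.

Computational constraints offer a way out. Fortnow and Vohra (2009) construct fast tests whose manipulation requires solving hard computational problems. Hu and Shmaya (2013) go further. They argue that a test is a contract and must therefore be given by an algorithm, and they construct such a test that no algorithm manipulates.

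That construction asks a great deal of the principal. She must run the program of every possible false expert, and keep her records for as long as those programs take. In effect she outcomputes the agent she is inspecting, which is the reverse of the situation in which experts are hired. This paper asks whether a computationally weak principal can screen an arbitrarily powerful algorithmic expert. We model her as a finite automaton, the standard model of a simple procedure in game theory (Neyman 1985, Rubinstein 1986). She remembers a bounded number of bits, has no clock, and cannot consult past data. She can toss coins in private.

Our first result is that she can screen. Predictions are reported on a finite grid, such as whole percentages. The contract includes a random rule, independent of the data-generating process, that tells the expert whether to round to an even or an odd grid point. We construct a finite automaton that passes, with high probability, every true expert who follows the rule. Yet each computable strategy, whatever time and memory it uses, is rejected with high probability on some finite sequence of outcomes. The rounding is a one-bit message through which the expert keeps records for the principal, and the automaton checks that he does so honestly. Some randomization is necessary: if the automaton and the rounding rule are both deterministic, the test can be manipulated by a computable strategy with the same states as the test.

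Our second result asks nothing of the true expert except the truth. A probabilistic finite automaton awards credit and penalty points, and the principal applies a sequential sign test to the two totals. The totals are her only unbounded memory, and the automaton never reads them. This test passes true experts with high probability and rejects all computable strategies with probability one on a comeager set of sequences. Failure on a topologically large set is the strong form of nonmanipulability sought by Dekel and Feinberg (2006) and Olszewski and Sandroni (2009), whose tests require the expert's entire theory in advance.

The first result has a consequence for zero-sum games. Rabin (1957) showed that a game with computable rules need not have a computable winning strategy. We obtain a stochastic game with finitely many states and actions, and imperfect observation, whose value is close to 0 although every computable strategy of the minimizer concedes almost 1. The closest result we know for finite games is that of Kelmendi and Gimbert (2016), who show that optimal play against a blind opponent can require infinite memory.

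The proofs build on the theory of probabilistic automata. Freivalds (1981) and Condon and Lipton (1989) showed that such an automaton can check a computation that is repeated to it many times; Rote (2024) gives an exposition. Their method proves that no algorithm approximates the values of *all* partially observable decision problems (Madani et al. 2003). Undecidability of this kind does not produce a *single* problem that defeats every algorithm. Indeed, each of those problems has nearly optimal finite-memory strategies (Chatterjee et al. 2022). What we add is a way to tie the computation to a forecast made long before, although the automaton cannot remember what the forecast was about.

Several ingredients of that step have precedents. A player who privately selects a position to check appears in Reif (1984). Finite-state verifiers that face two provers are studied by Feige and Shamir (1992) and Demirci et al. (2015). The use of rare random transitions in finite-memory testing goes back to Hellman and Cover (1970).

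## 2. Tests and forecasting strategies

In each period $t=0,1,\dots$ the expert announces a *report* $a_t$ from a finite set $A$, and then an outcome $s_t\in S=\{0,1\}$ is observed. The outcomes follow an arbitrary stochastic process $\mathcal X$. As in Hu and Shmaya (2013), the process does not react to the reports. A *true expert* knows

$$p_t=\mathbb P(s_t=1\mid s_0,\dots,s_{t-1}). \tag{1}$$

We use two formats for reports.

*Guesses.* Here $A=\{0,1\}$, and the true expert reports 1 if and only if $p_t\ge 1/2$. A test of guesses is a test of exact predictions that uses only one bit of each.

*Rounded predictions.* Here $A=G_M=\{0,1/M,\dots,1\}$ with $M\ge4$. The report $k/M$ is *even* or *odd* according to $k$. Its *guess* is 1 if $k/M\ge1/2$ and 0 otherwise. A *rounding rule* is a randomized algorithm that observes past outcomes and chooses a parity in each period. A true expert *follows* the rule if he announces the report of that parity closest to $p_t$, taking the lower one in a tie. His report is then always within $1/M$ of $p_t$.

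A *forecasting strategy* $f$ assigns to each finite sequence $x\in S^t$ a distribution $f(\cdot\mid x)$ on $A^t$, the law of the reports along $x$. These laws are consistent, and the law of $(a_0,\dots,a_k)$ depends only on $(s_0,\dots,s_{k-1})$. The strategy is *computable* if an algorithm approximates $f(a\mid x)$ to any requested precision, given $a$ and $x$.

This definition covers the computable strategies of Hu and Shmaya, once their predictions are converted to reports. It also covers every randomized algorithm, with unlimited private memory, that produces each report with probability one.

A *test* observes reports and outcomes, may randomize privately, and may reject the expert at any finite time. A *realization* is an element of $S^{\mathbb N}$. A set of realizations is *comeager* if it contains a countable intersection of open dense sets in the product topology.

## 3. Finite-state tests

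### 3.1 *Preliminaries on computability*

Let $\Sigma$ and $Y$ be finite nonempty sets, and let $\Sigma^+$ be the set of nonempty words over $\Sigma$. Let $\varphi_1,\varphi_2,\dots$ be a standard enumeration of the partial computable functions from $\Sigma^+$ to $Y$. The map $(n,z)\mapsto\varphi_n(z)$ is partial computable. We need two classical results.

The first is Kleene's *recursion theorem*: for every partial computable function $\Phi(n,z)$ with values in $Y$, there are infinitely many $n$ such that $\varphi_n=\Phi(n,\cdot)$ (Rogers 1967, Chapter 11).

The second concerns *counter machines*. Such a machine has finitely many control states and finitely many counters, which hold nonnegative integers and start at zero. Its input is a word in $\Sigma^+$ followed by an end marker $\dashv$. Each nonhalting control state carries one of three instructions:

- read the next input symbol;
- add one to a given counter;
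- test whether a given counter is zero, and subtract one if it is not.

The next control state is determined by the current one and by the symbol read or the result of the test. Each halting state carries an output in $Y$.

By *Minsky's theorem*, every partial computable function from $\Sigma^+$ to $Y$ is computed by a counter machine, which halts exactly on the domain of the function (Minsky 1967; Hopcroft and Ullman 1979, Theorem 7.9). We may assume that the machine reads $\dashv$ before halting and reads nothing after it.

### 3.2 *Finite-state tests*

An *automaton* consists of a finite set $Q$ of states, an initial state $q_0$, and a transition rule $Q\times A\times S\to\Delta(Q)$ with rational probabilities. The rule is the same in every period. The expert knows the rule but does not observe the state.

**Definition 1.** A *finite-state test* is an automaton with a designated absorbing state. It rejects the expert when it enters that state.

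**Definition 2.** A *scoring automaton* is an automaton in which some states are labeled "credit" and some others "penalty." Let $K_t^+$ and $K_t^-$ be the numbers of visits to these two kinds of states up to period $t$. For $C>0$, the associated *sign test* rejects the expert as soon as

$$K_t^--K_t^+>C\,(K_t^-+K_t^+)^{2/3}. \tag{2}$$

**Example 1.** Award a credit for each correct guess and a penalty for each wrong one. These are the points used in Example 1 of Hu and Shmaya (2013). A false expert who guesses by tossing a fair coin turns them into a simple random walk on every realization. He therefore passes the sign test with high probability when $C$ is large.

Without randomization, finite-state tests are also easy to manipulate. The following benchmark comes from standard dynamic programming.

**Proposition 1.** *Let $T$ be a finite-state test of rounded predictions with deterministic transitions, and let $\epsilon$ be rational. Suppose that, for some deterministic rounding rule, a true expert who follows it is rejected with probability at most $\epsilon$ under every process. Then some computable strategy, whose mixed report depends only on the state of $T$, is rejected with probability at most $\epsilon$ under every process.*

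## 4. Results

Our main result is that private randomization reverses this conclusion.

**Theorem 1.** *For every $\epsilon\in(0,1)$ and $M\ge4$, there are a finite-state test $T$ with reports in $G_M$ and a randomized rounding rule with the following properties.*

*(i) Under every process, $T$ rejects a true expert who follows the rule with probability less than $\epsilon$.*

*(ii) For every computable strategy $f$, there is a finite sequence of outcomes along which $T$ rejects $f$ with probability greater than $1-\epsilon$.*

The sequence in (ii) depends on $f$, but the automaton does not. Continuing the sequence with zeros gives a computable process on which $f$ fails, as in Theorem 1 of Hu and Shmaya (2013).

**Sketch of the proof of Theorem 1.** The automaton reads the data as a sequence of rounds. A round contains a question $z$, an answer $y$, and repeated copies of a computation that purports to show $y=\psi(z)$. Here $\psi$ is a fixed partial computable function that can simulate any program. The expert risks a penalty if he guessed many bits of $y$ wrongly and the computation checks out.

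A true expert is seldom in this position, because $z$ has at most one right answer and he is seldom surprised by an answer fixed in advance. By the recursion theorem, a computable expert can be put in this position round after round.

The difficulty is that the automaton has forgotten $z$ when the computation arrives. Nature could draw $y$ at random and then present a computation for some other question $z'$ whose answer is $y$. That would incriminate the true expert.

So the expert may object. Through his rounding he marks a random position of $z$, and the automaton stores the letter there. Later he marks the same position of $z'$, and he earns credit if the two letters differ. The questions with answers form an error-correcting code, so a useful substitution changes many positions and is likely to be noticed.

A false expert could fabricate an objection by marking two different positions. The automaton cannot store a position, but it can run a lottery that is much more likely to succeed when two positions differ than when they agree. For questions of length $n$, these lotteries succeed with exponentially small probability, so all credits and penalties must be equally rare. However, their rate of decay does not depend on the size of the alphabet. With a large alphabet, the number of questions grows faster than the stakes shrink. The small risks then add up, and the test lets the first point decide. □

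**Remark 1.** The automaton needs only $O(\log(1/\epsilon))$ bits of memory as $\epsilon\to0$. It stores a bounded number of letters, each of that length, and the control state of a counter machine. That machine can be taken to be a fixed program with input and output stages of size polynomial in $1/\epsilon$.

Our second result removes the rounding rule, at the price of two tallies.

**Theorem 2.** *There is a scoring automaton whose reports are guesses and whose sign tests have the following properties.*

*(i) For every $\epsilon>0$ there is a $C$ such that, under every process, the true expert is rejected with probability less than $\epsilon$.*

*(ii) There is a comeager set of realizations on which, for every $C$, every computable strategy is rejected with probability one.*

**Sketch of the proof of Theorem 2.** The rounds are the same, but the automaton now compares $z$ and $z'$ without help. It reads a word as the digits of a point in a cube, and awards a random point whose mean is proportional to the squared distance between the two words. The encoding of words as probabilities is due to Rabin (1963), and the use of squared differences to Nasu and Honda (1969).

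The comparison is very noisy, but the tallies average the noise out. If the cube has enough dimensions, $N$ distinct questions cost a computable expert an amount of order $N^{3/4}$. This exceeds both the noise, of order $N^{1/2}$, and the threshold in (2). □

A finite-state test is a finite game between the expert and Nature, so Theorem 1 gives the following.

**Corollary 1.** *For every $\epsilon\in(0,1/2)$, there is a zero-sum stochastic game with finitely many states and actions and rational transition probabilities, of the following form. The payoff is 1 if a given absorbing state is reached and 0 otherwise. Neither player observes the state. The minimizer observes all past actions, and the maximizer observes only her own. In this game:*

*(i) the minimizer has a strategy that holds the expected payoff below $\epsilon$;*

*(ii) against each computable strategy of the minimizer, some finite sequence of actions gives the maximizer more than $1-\epsilon$.*

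Such games have a value (Gimbert et al. 2016, Theorem 3). Thus no computable strategy of the minimizer is $(1-2\epsilon)$-optimal. Part (i) also shows that the test of Theorem 1 can be manipulated by an uncomputable strategy, so the computability assumption there cannot be dropped.

**Remark 2.** Theorem 1 uses two kinds of secrecy. The principal's coins are hidden from the expert, and the data do not react to the expert's rounding. We do not know whether the theorem holds with a deterministic rounding rule. Like the result of Hu and Shmaya, both theorems concern eventual rejection, and the sequences constructed in the proofs are extremely long.

## 5. Proofs

### 5.1 *The common construction*

**Notation.** Fix $\theta\le1/30$ with $1/\theta$ a positive integer, and put

$$\lambda=\theta^4,\qquad \Sigma=\{0,1,\dots,1/\lambda-1\}^{17},\qquad N_n=\lambda^{-8n}.$$

Choose $\ell$ such that $2^\ell\ge|\Sigma|+5$ and $(3/4)^{\ell/4}\le\theta^3$. The automaton groups the outcomes into consecutive blocks of $\ell$ bits, called *letters*. Identify $\Sigma$ with a set of letters, and reserve five other letters $\#,\star,\bullet,\circ,\dashv$. Let $Y$ be the set of all letters other than $\star$.

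A *$\lambda$-coin* shows heads with probability $\lambda$. With one bit of memory, the automaton can toss such a coin whenever a designated event occurs and remember whether all tosses were heads. It can thus generate an event of probability $\lambda^k$ without storing the number $k$ of tosses.

**Questions.** Construct $\mathcal C_n\subseteq\Sigma^n$ by the greedy method of Gilbert (1952). Go through $\Sigma^n$ in lexicographic order, and keep a word if it differs in more than $n/2$ positions from every word already kept. At most $2^n|\Sigma|^{n/2}$ words differ from a given word in at most $n/2$ positions. Hence

$$|\mathcal C_n|\ge 2^{-n}|\Sigma|^{n/2}\ge N_n.$$

Define $\psi(z)=\varphi_n(z)$ for $z\in\mathcal C_n$, and leave $\psi$ undefined outside $\bigcup_n\mathcal C_n$. This function is partial computable. Fix a counter machine $\mathcal U$, with $d$ counters, that computes it.

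**Traces.** The *record* of counter values $(v_1,\dots,v_d)$ is the word $\bullet^{v_1}\circ\cdots\bullet^{v_d}\circ$. A *trace* is a finite sequence of records and input symbols in which each record has an implied control state of $\mathcal U$, subject to these rules.

- The first record is all zeros and has the initial control state.
- A record is followed by an input symbol exactly when its state carries a read instruction.
- The next record has the state to which $\mathcal U$ would move, given that symbol or given which values in the current record are zero.
- The trace ends at the first record with a halting state, and its input symbols spell $z'\dashv$ for some $z'\in\Sigma^+$.

We call $z'$ the *input* of the trace and the label of the halting state its *output*. A deterministic finite automaton can check these rules and find the output.

For each counter and each pair of consecutive records, the trace asserts an equation $\alpha=\beta$ between nonnegative integers. Here $\alpha$ is the old value, changed as the instruction prescribes, and $\beta$ is the new value. The trace is *correct* if all its equations hold. A correct trace with input $z'$ exists if and only if $\psi(z')$ is defined, and then its output is $\psi(z')$.

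The following lemma is a version of the argument of Freivalds (1981) and Condon and Lipton (1989).

**Lemma 1.** *An automaton can read a trace $\tau$, endorse it with a probability $g(\tau)>0$, denounce it with a probability $h(\tau)$, and otherwise remain undecided, where $h(\tau)=\theta^3g(\tau)$ if $\tau$ is correct and $h(\tau)\ge g(\tau)$ if it is not.*

**Proof.** Put

$$g(\tau)=\frac12\prod\lambda^{\alpha+\beta},\qquad h(\tau)=\frac{\theta^3}{2}\prod\frac{\lambda^{2\alpha}+\lambda^{2\beta}}2,$$

where the products run over the equations of $\tau$. A fair coin decides whether the automaton tries to endorse or to denounce. In the first case it tosses $\alpha+\beta$ $\lambda$-coins for each equation, and endorses if all show heads. In the second case it chooses for each equation, by a fresh fair coin, whether to toss $2\alpha$ or $2\beta$ $\lambda$-coins. If all show heads, it denounces with probability $\theta^3$. The tosses are made as the records are read. At most $2d$ equations are open at any time, so finite memory suffices.

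The ratio $(\lambda^{2\alpha}+\lambda^{2\beta})/(2\lambda^{\alpha+\beta})$ equals 1 if $\alpha=\beta$ and is at least $1/(2\lambda)$ otherwise. Since $\theta^3/(2\lambda)\ge1$, the lemma follows. □

**Rounds.** Every occurrence of $\star$ ends a *round*. The automaton expects a round to have the form

$$z\;\#\;y\;\tau_1\tau_2\cdots\star,$$

with a *question* $z\in\Sigma^+$, an *answer* $y\in Y$, and traces $\tau_j$. From the first deviation from this form, it stays idle until the next $\star$. The traces of the round are those completed before any deviation. There may be none, and a round that never ends may have infinitely many. The expert is *surprised* if the answer is completed and at least $\ell/4$ of his $\ell$ guesses during it are wrong.

The automaton applies Lemma 1 independently to each trace. The first one that is endorsed or denounced is *decisive*. Let $\gamma_j$ be the probability that $\tau_j$ is decisive and endorsed, and $\eta_j$ the probability that it is decisive and denounced. These numbers depend only on the outcomes, and

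$$\sum_j\gamma_j\le1,\qquad \eta_j=\theta^3\gamma_j\ \text{ if $\tau_j$ is correct},\qquad \eta_j\ge\gamma_j\ \text{ otherwise}. \tag{3}$$

If the question has length $n$ and a trace has an input of length $n'$, put

$$w=\lambda^{n+n'},\qquad L=\tfrac12\big(\lambda^{2n}+\lambda^{2n'}\big).$$

If $n'\ne n$, then $L\ge w/(2\lambda)$. Therefore

$$w\le\theta^3L\quad\text{whenever } n'\ne n. \tag{4}$$

At the start of each round, the automaton secretly draws one of six *clauses* with equal probabilities. Only that clause is in force, so a round yields at most one point. Four clauses are common to both theorems. In them, $w$ and $L$ refer to the decisive trace.

- (C1) After reading $z\#$, award a credit with probability $\theta^3\lambda^{2n}$.
- (C2) If the decisive trace is denounced, award a credit with probability $w$.
- (C3) If it is endorsed, award a credit with probability $\theta^3L$.
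- (C4) If it is endorsed, its output is $y$, and the expert is surprised, award a penalty with probability $\theta w$.

Each probability is generated from coins tossed during the question and from fresh coins tossed during each trace. These coins are independent of those in Lemma 1 and of those in other rounds. A round in which $z\#$ is never completed yields no point, and all expressions below are read as zero for it.

A subscript $j$ indicates that a quantity refers to $\tau_j$. Let $F_j$ be the indicator that $\tau_j$ has output $y$ and the expert is surprised. Let $E$ be the event that he is surprised and $y=\psi(z^*)$ for some $z^*\in\mathcal C_n$ that differs from $z$ in at most $n/4$ positions.

**Lemma 2.** *Consider a true expert who reports guesses, or who follows a rounding rule that chooses even parity during answers. Conditional on everything that happens up to the letter $\#$, the probability of $E$ is at most $\theta^3$.*

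**Proof.** At most one word of $\mathcal C_n$ differs from $z$ in at most $n/4$ positions. So $E$ requires $y$ to equal one particular letter $y^*$, which is determined by $z$. The guesses that the expert would make along $y^*$ are determined by the past outcomes. If fewer than $\ell/4$ of them are wrong, $E$ is impossible.

Otherwise, note that an outcome contrary to his guess has conditional probability at most $3/4$, since rounding changes $p_t$ by at most $1/4$. Thus $y^*$ has conditional probability at most $(3/4)^{\ell/4}\le\theta^3$. □

Call a round *canonical* if it is $z\#y\tau\cdots\tau\star$, where $\tau$ is a correct trace with input $z$ and output $y$, and $\sum_j\gamma_j\ge1/2$. With $m$ copies of $\tau$,

$$\sum_j\gamma_j=\frac{1-(1-g(\tau)-h(\tau))^m}{1+\theta^3},$$

so a sufficient $m$ can be computed from $\tau$. The next lemma combines the recursion theorem with a diagonal argument in the tradition of Dawid (1985).

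**Lemma 3.** *Let $f$ be a computable strategy, and let $x_0$ be a finite sequence of complete rounds, possibly empty. For infinitely many $n$, one can append to $x_0$ a sequence of $N_n$ canonical rounds, with questions of length $n$, that has the following property. For each $k\le N_n$, the probability that $f$ is surprised in fewer than half of the first $k$ appended rounds is at most $(3/4)^k$.*

**Proof.** Let $D_k$ be the number of rounds, among the first $k$ appended, in which $f$ is not surprised. We arrange that

$$\mathbb E\,2^{D_k}<(1+\theta)^k\qquad(1\le k\le N_n). \tag{5}$$

Markov's inequality then gives $\mathbb P(D_k>k/2)\le((1+\theta)/\sqrt2)^k\le(3/4)^k$.

Suppose that $k-1$ rounds and the $k$th question have been fixed, and that $\mathbb E\,2^{D_{k-1}}\le(1+\theta)^{k-1}$. If the answer were a uniformly random letter, the number of wrong guesses would be binomial with parameters $\ell$ and $1/2$, conditional on all earlier reports. By Hoeffding's inequality, the expert would avoid surprise with probability at most

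$$e^{-\ell/8}\le(3/4)^{\ell/4}\le\theta^3.$$

Drawing the answer uniformly from $Y$ instead at most doubles this probability. The average of $\mathbb E\,2^{D_k}$ over $y\in Y$ is therefore at most $(1+2\theta^3)(1+\theta)^{k-1}$, so some $y\in Y$ satisfies (5). For each $y$, the expectation is a finite sum of computable numbers. Since the inequality is strict, such a $y$ can be found by computing all these sums to increasing precision. Fix an algorithm that does so.

Now define $\Phi(n,z)$ by the following procedure. Let $z^1,\dots,z^{N_n}$ be the first $N_n$ words of $\mathcal C_n$. For $k=1,\dots,N_n$:

1. Use the algorithm just described to find an answer $y^k$ that satisfies (5) after $x_{k-1}z^k\#$.
2. If $z=z^k$, output $y^k$ and stop.
3. Otherwise run $\mathcal U$ on $z^k$. If it halts, let $\tau$ be the trace of the run. Set $x_k=x_{k-1}z^k\#y^k\tau\cdots\tau\star$, with the least number of copies for which $\sum_j\gamma_j\ge1/2$.

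The function $\Phi$ is partial computable. The argument $z$ affects only when the procedure stops. By the recursion theorem, $\varphi_n=\Phi(n,\cdot)$ for infinitely many $n$. Fix such an $n$.

We claim that $\psi(z^k)=y^k$ for all $k\le N_n$. If this holds for all smaller indices, then $\mathcal U$ halts on $z^1,\dots,z^{k-1}$. So the procedure on input $(n,z^k)$ reaches stage $k$ and outputs $y^k$. Hence $\psi(z^k)=\varphi_n(z^k)=y^k$. By induction, all $N_n$ rounds described in step 3 are well defined and canonical, and they satisfy (5). □

### 5.2 *Proof of Theorem 1*

Take $\theta\le\epsilon/30$.

**The test.** A letter of $\Sigma$, in a question or in a trace, is *marked* if the report in the first of its $\ell$ periods is odd. Let $i$ be the position of the last marked letter of the question $z$, with $i=1$ if there is none. For a trace with input $z'$, let $i'$ be the position in $z'$ of the last marked letter, if there is one. The expert *objects* to the trace if $i'$ exists and $z'_{i'}\ne z_i$. In that case put

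$$\Lambda=\tfrac12\Big(\lambda^{2i}\lambda^{2(n'-i')}+\lambda^{2(n-i)}\lambda^{2i'}\Big).$$

The two remaining clauses are as follows.

- (C5) If the decisive trace is endorsed and the expert objects to it, award a credit with probability $w$.
- (C6) If the decisive trace is endorsed and the expert objects to it, award a penalty with probability $\theta^4\Lambda$.

These clauses also need only finite memory. The automaton stores the most recently marked letter of the question, and that of the current trace. To generate an event of probability $\lambda^{2i}$, it tosses two $\lambda$-coins per letter, keeps a bit saying whether all were heads, and copies this bit at each mark. To generate $\lambda^{2(n-i)}$, it keeps such a bit and restarts it just after each marked letter. The first letter of the question is always treated as marked. The factors involving $i'$ are generated in the same way, and a fair coin selects one of the two terms of $\Lambda$.

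The test $T$ rejects if the first point awarded is a penalty. If the first point is a credit, it enters an absorbing state and never rejects.

Let $O_j$ be the indicator of an objection to $\tau_j$. Given the outcomes and reports of a round, the probabilities $c$ of a credit and $r$ of a penalty satisfy

$$6c=\theta^3\lambda^{2n}+\sum_j\big[\eta_jw_j+\gamma_j\theta^3L_j+\gamma_jw_jO_j\big], \tag{6}$$

$$6r=\sum_j\big[\gamma_j\theta^4\Lambda_jO_j+\gamma_j\theta w_jF_j\big]. \tag{7}$$

**The rounding rule.** Parity is even except in two cases.

- In the first period of the $k$th letter of a round, if all earlier letters of the round lie in $\Sigma$, parity is odd with probability $1/k$, independently.
- In the first period of a letter within a trace, parity is odd if exactly $i-1$ letters of $\Sigma$ have so far appeared in that trace.

The last mark in a question of length $n$ falls at position $k$ with probability

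$$\frac1k\prod_{m=k+1}^n\Big(1-\frac1m\Big)=\frac1n.$$

Because the process does not react to reports, $i$ is uniform on $\{1,\dots,n\}$ conditional on the entire realization and on all earlier rounds. In each trace, $i'=i$ if $n'\ge i$, and otherwise there is no objection.

**Proof of (i).** Fix a round, and let $\mathcal F$ describe everything that happens before it. Condition on $\mathcal F$ and on the entire realization. Then the $F_j$ and the event $E$ are determined, and only $i$ is random in (6) and (7). Let $B_j$ be the expectation over $i$ of the $j$th bracket in (6).

An objection implies $i'=i$, and hence $\Lambda_j=L_j$. So the first term of the $j$th bracket in (7) is at most $\theta B_j$. For the second term, there are four cases.

1. The trace is incorrect. Then $\gamma_jw_j\le\eta_jw_j\le B_j$ by (3).
2. Its input has length $n'\ne n$. Then $\gamma_jw_j\le\gamma_j\theta^3L_j\le B_j$ by (4).
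3. Its input has length $n$ and differs from $z$ in more than $n/4$ positions. Then the expert objects with probability greater than $1/4$, so $\gamma_jw_j\le4B_j$.
4. None of these holds. Then its input $z'$ lies in $\mathcal C_n$ and differs from $z$ in at most $n/4$ positions, and its output is $\psi(z')$. So $F_j\le\mathbf 1_E$ and $w_j=\lambda^{2n}$.

Since $\sum_j\gamma_j\le1$, the expectation of $6r$ over $i$ is at most

$$5\theta\sum_jB_j+\theta\lambda^{2n}\mathbf 1_E.$$

Now average over the realization. By Lemma 2,

$$\mathbb E[\lambda^{2n}\mathbf 1_E\mid\mathcal F]\le\mathbb E[\theta^3\lambda^{2n}\mid\mathcal F].$$

Comparing with (6), we obtain for this round

$$\mathbb P(\text{penalty}\mid\mathcal F)\le5\theta\,\mathbb P(\text{credit}\mid\mathcal F).$$

Multiply by the indicator that no point was awarded before the round, take expectations, and sum over rounds. The probability that the first point is a penalty is at most $5\theta$ times the probability that it is a credit. So the true expert is rejected with probability at most $5\theta<\epsilon$.

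**Proof of (ii).** Consider a canonical round with a question of length $n$, and arbitrary reports. Write $u=\lambda^{2n}$ and $\omega=\sum_j\gamma_jO_j$. Here $w_j=L_j=u$ and $\eta_j=\theta^3\gamma_j$, so (6) gives

$$6c\le3\theta^3u+u\omega.$$

Every trace has input $z$, so an objection requires $i'\ne i$. In that case $\Lambda_j\ge u/(2\lambda^2)$, and hence $\theta^4\Lambda_j\ge u/\theta$. By (7),

$$6r\ge\frac{u\omega}\theta+\frac{\theta u}2\,\mathbf 1\{\text{surprised}\}.$$

Therefore

$$c\le\frac{\theta^3u}2+\theta r\qquad\text{and}\qquad r\ge\frac{\theta u}{12}\,\mathbf 1\{\text{surprised}\}. \tag{8}$$

Apply Lemma 3 to $f$ with $x_0$ empty, and keep the first $k=1/(\theta^2u)$ rounds. This is an integer, and $k\le N_n$. Condition on the reports along these rounds. The reports are independent of the automaton's coins, so the points of different rounds are conditionally independent.

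Let $c_m$ and $r_m$ be the probabilities of a credit and of a penalty in round $m$. Let $\sigma_m$ be the probability that no point is awarded before that round. By (8), the probability that the first point occurs in these rounds and is a credit is

$$\sum_{m\le k}\sigma_mc_m\le\frac{k\theta^3u}2+\theta\sum_{m\le k}\sigma_mr_m\le\frac{3\theta}2.$$

If the expert is surprised in at least half of the rounds, the probability that no point is awarded is at most

$$\exp\Big(-\sum_{m\le k}r_m\Big)\le\exp\Big(-\frac{k\theta u}{24}\Big)=e^{-1/(24\theta)}\le24\theta.$$

By Lemma 3, he is surprised less often with probability at most $(3/4)^k\le3/k\le\theta$. So he escapes rejection during these rounds with probability less than $27\theta<\epsilon$. □

### 5.3 *Proof of Theorem 2*

Take $\theta=1/30$.

**The scoring automaton.** For $z\in\Sigma^n$ and $\kappa\in\{1,\dots,17\}$, let $z_{m,\kappa}$ be the $\kappa$th coordinate of the $m$th letter, and put

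$$\xi_\kappa(z)=\sum_{m=1}^nz_{m,\kappa}\lambda^m.$$

While reading $z$, an automaton can draw a bit with mean $\xi_\kappa(z)$. It selects position $m$ with probability $(1-\lambda)\lambda^{m-1}$, by waiting for the first tail of a $\lambda$-coin. It then sets the bit to 1 with probability $z_{m,\kappa}\lambda/(1-\lambda)\le1$. If the word ends before a position is selected, the bit is 0.

At the start of a round, the automaton draws $\kappa$ uniformly. It draws two bits $b_1,b_2$ with mean $\xi_\kappa(z)$ during the question, and two bits $b_1',b_2'$ with mean $\xi_\kappa(z')$ during each trace. All these bits are independent given $\kappa$. The product $Z=(b_1-b_1')(b_2-b_2')$ lies in $\{-1,0,1\}$ and has mean

$$\rho(z,z')=\frac1{17}\sum_{\kappa=1}^{17}\big(\xi_\kappa(z)-\xi_\kappa(z')\big)^2\ge0.$$

This is zero if $z'=z$. If $z'\ne z$ and both have length $n$, then $|\xi_\kappa(z)-\xi_\kappa(z')|\ge\lambda^n$ for some $\kappa$, so $\rho(z,z')\ge\lambda^{2n}/17\ge\theta w$.

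The automaton uses (C1)–(C4) and the following two clauses, and it continues from round to round forever.

- (C5′) If the decisive trace is endorsed and $Z=1$, award a credit.
- (C6′) If the decisive trace is endorsed and $Z=-1$, award a penalty.

Let $\zeta$ equal 1 if a round yields a credit, $-1$ if it yields a penalty, and 0 otherwise. Given the outcomes and reports, its mean $\bar\zeta$ satisfies

$$6\bar\zeta=\theta^3\lambda^{2n}+\sum_j\big[\eta_jw_j+\gamma_j\theta^3L_j+\gamma_j\rho(z,z_j')-\gamma_j\theta w_jF_j\big], \tag{9}$$

where $z_j'$ is the input of $\tau_j$.

**Proof of (i).** The $j$th bracket in (9) is nonnegative if $\tau_j$ is incorrect, by (3). It is also nonnegative if $z_j'\ne z$, by (4) or by the bound on $\rho$. In the remaining case $F_j\le\mathbf 1_E$ and $w_j=\lambda^{2n}$. Hence

$$6\bar\zeta\ge\lambda^{2n}(\theta^3-\theta\mathbf 1_E).$$

Let $c$ and $r$ now denote the probabilities of a credit and of a penalty conditional on everything before the round. By Lemma 2, $r\le c$. So for $\mu>0$, the conditional expectation of $\exp(-\mu\zeta-\mu^2|\zeta|/2)$ is

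$$1-c-r+e^{-\mu^2/2}\big(ce^{-\mu}+re^{\mu}\big)\le1-c-r+(c+r)e^{-\mu^2/2}\cosh\mu\le1.$$

The product of these exponentials over successive rounds is thus a nonnegative supermartingale that starts at 1.

Fix $k\ge1$ and take $\mu=Ck^{-1/3}$. If (2) holds at a time when exactly $k$ points have been awarded, the supermartingale exceeds $\exp(C^2k^{1/3}/2)$. By the maximal inequality and a union bound over $k$, the true expert is rejected with probability at most

$$\sum_{k\ge1}\exp\big(-C^2k^{1/3}/2\big).$$

This bound does not depend on the process, and it tends to zero as $C\to\infty$.

**Proof of (ii).** Fix a computable strategy $f$, a constant $C$, and any finite sequence of outcomes. Complete its last letter and append $\star$. This gives a sequence $x_0$ of complete rounds, say $k_0$ of them. Append the $N=N_n$ canonical rounds of Lemma 3, and write $u=\lambda^{2n}=N^{-1/4}$.

In each appended round, (9) gives

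$$6\bar\zeta\le u\Big(3\theta^3-\frac\theta2\,\mathbf 1\{\text{surprised}\}\Big).$$

With probability at least $1-(3/4)^N$, the expert is surprised in at least half of these rounds. Condition on any such sequence of reports. The points of the appended rounds are then independent. Their sum has variance at most $N$ and mean at most

$$\frac{Nu}6\Big(3\theta^3-\frac\theta4\Big)\le-\frac{\theta N^{3/4}}{48}.$$

By Chebyshev's inequality, the sum is at most $-\theta N^{3/4}/96$, except with probability at most $96^2/(\theta^2\sqrt N)$. For large $N$,

$$\frac{\theta N^{3/4}}{96}-k_0>C(N+k_0)^{2/3},$$

so such a sum triggers (2). Lemma 3 allows $n$ to be arbitrarily large. Hence every finite sequence has extensions along which $f$ is rejected with probability arbitrarily close to one.

For each positive integer $m$, consider the realizations that have a prefix along which $f$ is rejected with probability greater than $1-1/m$. This set is open, and we have just shown that it is dense. Intersect these sets over all $m$, all positive integers $C$, and the countably many computable strategies $f$. The intersection is comeager. Since rejection with a given $C$ implies rejection with every smaller one, it has the property stated in (ii). □

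### 5.4 *Proofs of Corollary 1 and Proposition 1*

**Proof of Corollary 1.** Take the test of Theorem 1. Its states are the states of the game, the minimizer chooses reports, and the maximizer chooses outcomes. The maximizer's strategies are then the stochastic processes, and the minimizer's are the forecasting strategies. Part (ii) is Theorem 1(ii).

For part (i), truncate the game after $t$ periods. Against each mixed strategy of the maximizer, the true expert who follows the rounding rule concedes at most $5\theta$. By the minimax theorem, some strategy $f_t$ is rejected within $t$ periods with probability at most $5\theta$ on every realization.

The set of strategies is compact under pointwise convergence of the numbers $f(a\mid x)$. The probability of rejection along a fixed finite sequence is continuous in $f$. So any limit point of $(f_t)$ is rejected with probability at most $5\theta$ along every finite sequence. The same bound then holds under every process, and $5\theta<\epsilon$. □

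**Proof of Proposition 1.** Let $\delta(q,a,s)$ be the transition function, and let $V_0$ be the indicator of the rejecting state. Let $V_{k+1}(q)$ be the value of the matrix game with entries $V_k(\delta(q,a,s))$, in which the expert minimizes. The functions $V_k$ increase to a limit $V$. By continuity, $V(q)$ is the value of the matrix game with entries $V(\delta(q,a,s))$.

Fix a horizon $k$. When the state is $q$ and $j$ periods remain, let Nature draw the outcome from an optimal mixed action in the game that defines $V_j(q)$. Against a true expert who rounds deterministically, the reports and states are, by induction, functions of past outcomes. So this prescription defines a stochastic process, under which he is rejected with probability at least $V_k(q_0)$. It follows that $V(q_0)\le\epsilon$.

Consider the following system in the unknowns $W:Q\to[0,1]$ and $\pi:Q\to\Delta(A)$:

$$W(\text{reject})=1,\qquad W(q_0)\le\epsilon,\qquad\sum_a\pi(q)[a]\,W(\delta(q,a,s))\le W(q)\quad\text{for all }q,s.$$

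It is solved by $V$ and the expert's optimal mixed actions. It consists of polynomial conditions with rational coefficients, so by Tarski's transfer principle it also has a solution in real algebraic numbers. Such numbers are computable.

The expert can track the state $q$, because transitions are deterministic. If he plays $\pi(q)$, then $W$ of the current state is a nonnegative supermartingale on every realization. He is therefore rejected with probability at most $W(q_0)\le\epsilon$. □
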